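\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\eps_{\mathrm{solve}}}
\newcommand{\wsur}{w_{\mathrm{sur}}}
\newcommand{\Dhat}{\widehat{D}}
\newcommand{\Ahat}{\widehat{A}}

\title{Equilibrium Bounds for Simulated Games\\ That Improve with Support Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibria of simulation-based games are computed from estimated payoffs. The finite-budget
guarantee of Lanier, Farmer and Vorobeychik bounds their exploitability by the confidence
radius of a single payoff, plus the worst error of the model that predicts unsimulated
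payoffs. We prove a guarantee for all two-player general-sum games in which both errors
average out over the opponent's mixture. For mixtures spread over $s$ strategies the
statistical term is smaller by a factor of order $\sqrt s$, and the whole bound can tend to
zero while only a vanishing fraction of the relevant payoffs is simulated. The estimator works
with any equilibrium solver. When it passes $O(s)$ of each player's $k$ strategies to the
solver, the budget for exploitability $\eta$ falls from order $ks/\eta^2$ to
$(k+s^{3/2})/\eta^2$, up to a logarithm. This is optimal for $s\le k^{2/3}$. The ordinary
sample-mean estimator admits no such bound in general. We show that it does when the design is
fixed, the two players' noises are independent and the estimated game has a unique equilibrium.
\end{abstract}

\section{Introduction}

A defender planning against a strategic attacker rarely has a formula for either side's
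payoff. The analyst collects policies for both sides, for example with policy-space response
oracles~\cite{lanctot}, runs a simulator on pairs of them, and solves the resulting matrix
game. Simulator runs, or rollouts, dominate the cost. The practical question is how many of
them are needed before the computed equilibrium can be trusted.

Lanier, Farmer and Vorobeychik~\cite{lfv} answer this for estimators that simulate some cells
of the matrix and fill the others with a surrogate model. Suppose that rollout noise is
$\sigma$-sub-Gaussian, each simulated cell has at least $m$ rollouts, and the surrogate errs by
at most $\beta$. Their Theorem~1 states that, with probability $1-\delta$, any
$\es$-equilibrium $(\hat p,\hat q)$ of the estimated game has true exploitability
\begin{equation}
\label{eq:old}
\eps\;\le\;\es+2\max_{\pi\in\{\hat p,\hat q\}}
\bigl[\zeta_{\mathrm{cell}}+\beta\,\wsur(\pi)\bigr].
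\end{equation}
Here $\zeta_{\mathrm{cell}}$ is the confidence radius of one cell, of order $\sigma/\sqrt m$ up
to logarithms, and $\wsur(\pi)$ is the largest $\pi$-mass that any deviation places on
surrogate cells. The second term vanishes once every strategy has been simulated against the
opponent's support. With $k$ strategies per player and supports of size $s$, that takes about
$ks$ cells, so a target $\eta$ costs about $ks\sigma^2/\eta^2$ rollouts.

Regret, however, depends only on averages of $s$ payoffs. For a mixture $q$ fixed in advance,
the noise in such an average is smaller than the noise in one cell by the factor $\|q\|_2$,
which is $1/\sqrt s$ for a uniform mixture. The obstacle is that an equilibrium is chosen from
the data and can align itself with the noise. Fresh rollouts will reveal that this has
happened, but they do not supply a better profile, and buying them again for every new
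candidate can cost more than the averaging saves.

We keep a separate holdout sample, which we call an audit, for each strategy. An audit is
replaced only when it has changed the estimated game. Most audits are therefore bought once,
and a potential argument limits how often the others are replaced. We obtain three results.

\begin{enumerate}[leftmargin=1.6em,itemsep=2pt]
\item \textbf{A finite-budget guarantee in which errors average out.} Theorem~\ref{thm:main}
replaces the bracket in Eq.~\eqref{eq:old} by $O(\zeta_{\mathrm{cell}}\|\pi\|_2)$, for every
game and every solver. It also allows less than one rollout per cell, in which case the
surrogate error is averaged in the same way. If the solver is given $O(s)$ strategies and
spreads its mixtures over $s$ of them, the budget falls by a factor of order
$\min\{s,k/\sqrt s\}$, which is never less than $\sqrt s$.
\item \textbf{A bound for the unmodified estimator.} With a fixed design and independent noise
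for the two players, a unique equilibrium of the estimated game gains the full factor
$\|\pi\|_2$ (Theorem~\ref{thm:unique}). The leading constant of Eq.~\eqref{eq:old} is
unchanged, and no gap or condition number appears.
\item \textbf{Lower bounds.} The factor $\|\pi\|_2$ cannot be inserted into
Eq.~\eqref{eq:old} without changing the estimator or the hypotheses
(Proposition~\ref{prop:plug}). For $s\le k^{2/3}$ and $\delta\le1/k$, no procedure improves on
our guarantee by more than a constant in the worst case (Proposition~\ref{prop:lower}).
\end{enumerate}

\section{Related Work}

The closest result is Eq.~\eqref{eq:old}, which refines the bound of Tuyls et
al.~\cite{tuyls} by discarding cells that regret does not depend on. Progressive sampling
saves rollouts by pruning cells~\cite{areyan,mishra}. All of these analyses control the
remaining cells one at a time, so errors in different cells never cancel. Li and
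Huang~\cite{lihuang} certify solutions of general-sum games whose payoffs are known.

More is known for zero-sum games. Nearly linearly many payoff queries suffice at fixed
accuracy~\cite{gk}, and there are support-dependent and instance-dependent
bounds~\cite{maiti,jiang}. General-sum games can require $k^{2-o(1)}$ queries even at constant
accuracy~\cite{goos}. A nearly linear budget must therefore depend on the instance or on the
run, as ours does. Our outer loop follows the double-oracle method~\cite{mcmahan}.

Several ingredients come from adaptive data analysis. Checking an estimate against a holdout
through a threshold is due to Dwork et al.~\cite{dwork}, and Woodworth et al.~\cite{woodworth}
replace the data when such a check fails. Nakkiran and B{\l}asiok~\cite{nakkiran} explain why a
holdout faces only non-adaptive queries until its first positive answer.
Lemma~\ref{lem:audit} applies their argument to each strategy separately. Correcting a public
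estimate and counting the corrections with a potential is the method of~\cite{hardt,gupta}.
Gribelyuk et al.~\cite{gribelyuk} recently obtained nearly optimal mechanisms for bounded
statistical queries, and we use one in Corollary~\ref{cor:large}. It gives a bound in
$\|\pi\|_\infty$ with extra logarithmic factors. Theorems~\ref{thm:main} and~\ref{thm:unique}
do not depend on it.

Theorem~\ref{thm:unique} uses Browder's theorem on continua of fixed points~\cite{browder}.
Varying the payoff of one strategy to obtain a path of equilibria is the idea behind the
Lemke--Howson algorithm~\cite{lemke,herings}. We combine that path with the classical
sign-change argument for scalar estimating equations~\cite[Lemma~5.10]{vdv}.

\section{Method}

\subsection{Preliminaries and problem statement}

We use the model of~\cite{lfv}. The defender's payoffs are $D\in[0,1]^{n_D\times n_A}$, the
attacker's are $A\in[0,1]^{n_A\times n_D}$, and $n=n_D+n_A$. The exploitability of a mixed
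profile is
\[
\eps(p,q)=\max\Bigl\{\max_i(Dq)_i-p^\top Dq,\ \max_j(Ap)_j-q^\top Ap\Bigr\}.
\]
A rollout of cell $(i,j)$ returns $D_{ij}$ and $A_{ji}$, each with an added noise $\xi$
satisfying $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where
$\sigma>0$. Different rollouts are independent. The two noises within a rollout may be
dependent. A \emph{solver} is any procedure, possibly randomised, that returns an
$\es$-equilibrium of the real matrices it is given.

The estimator starts from surrogate matrices with entrywise error at most $\beta$, and from
nonempty sets $I$ and $J$ of defender and attacker strategies, called the \emph{core}. These
may come from any earlier simulation, on which we condition. None is required, since one can
take a single strategy per player and the constant surrogate $1/2$, for which $\beta=1/2$.

The \emph{sampling rate} $m$ is either a positive integer or a number in $(0,1)$. Given
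$\delta\in(0,1)$, put
\[
\ell=\log\frac{3n^5}{\delta},\qquad
b=\begin{cases}\sigma,&m\ge1,\\ \sigma+\beta,&m<1,\end{cases}\qquad
\zeta=2b\sqrt{\frac{\ell}{m}},
\]
and define the radius of a mixture $\pi$ by
\begin{equation}
\label{eq:radius}
\rho(\pi)=\begin{cases}
\zeta\|\pi\|_2,&m\ge1,\\[2pt]
\zeta\|\pi\|_2+b\ell\|\pi\|_\infty/m,&m<1.
\end{cases}
\end{equation}
The goal is a profile whose exploitability exceeds $\es$ by at most a constant times the radii
of its own mixtures.

\subsection{The audited estimator}

Algorithm~\ref{alg:main} holds two kinds of data. We describe the defender's side, and the
attacker's is symmetric.

First, it holds \emph{working matrices} $(\Dhat,\Ahat)$ on the core. These are the only data
the solver sees. Number each player's core strategies in order of entry. The cell of the $a$th
defender strategy and the $c$th attacker strategy has weight $h=\sqrt{\max\{a,c\}}$. Its two
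working entries start as averages of $\lfloor mh\rfloor$ fresh rollouts, or as the surrogate
values if $\lfloor mh\rfloor=0$.

Second, every defender strategy $i$, in the core or not, has an \emph{audit}
$(Y_{ij})_{j\in J}$ built from its own fresh rollouts. If $m\ge1$, then $Y_{ij}$ is an average
of $m$ rollouts. If $m<1$, we simulate the cell once with probability $m$ and set
$Y_{ij}=F_{ij}+(X-F_{ij})/m$, where $X$ is the observed payoff and $F_{ij}$ is the surrogate
value. Otherwise $Y_{ij}=F_{ij}$. This is the usual doubly robust estimate~\cite{dudik}. In
both cases, every mixture $q$ chosen independently of the audit satisfies
\begin{equation}
\label{eq:tail}
\Pr\Bigl[\,\Bigl|\sum_jY_{ij}q_j-(Dq)_i\Bigr|>\rho(q)\Bigr]\le2e^{-\ell}.
\end{equation}
The appendix gives the calculation.

\begin{algorithm}[t]
\caption{The audited estimator}
\label{alg:main}
\begin{algorithmic}[1]
\Require surrogate; initial core $(I,J)$; rate $m$; confidence $\delta$; solver
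\State create the working entries on $I\times J$ and draw an audit for every strategy
\Loop
  \State $(p,q)\gets$ solver's output on $(\Dhat,\Ahat)$, extended by zero outside the core
  \State $y_i\gets\sum_{j\in J}Y_{ij}q_j$ for every defender strategy $i$
  \State flag $i\in I$ if $|y_i-(\Dhat q)_i|>2\rho(q)$
  \State flag $i\notin I$ if $y_i>\max_{i'\in I}(\Dhat q)_{i'}+4\rho(q)$
  \State flag attacker strategies in the same way, using $\Ahat$ and $p$
  \State \textbf{if} nothing is flagged \textbf{then return} $(p,q)$
  \State select the first flagged strategy, listing both players' core strategies first
  \Statex \hspace{\algorithmicindent}\emph{(ties follow a fixed order; the steps below are for
          a defender strategy $i$)}
  \If{$i\in I$} \Comment{correction}
     \State add $\operatorname{sign}\bigl(y_i-(\Dhat q)_i\bigr)\,\zeta\,q/\|q\|_2$ to row $i$
            of $\Dhat$
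  \Else \Comment{admission}
     \State add $i$ to $I$, create its working entries, and extend every attacker audit to $i$
  \EndIf
  \State discard the audit of $i$ and draw a new one
\EndLoop
\end{algorithmic}
\end{algorithm}

A strategy's flag depends on the working matrices, the current mixtures and its own audit. It
reads no other audit. This separation is what allows audits to be reused.

\section{Theory: a Bound That Averages over the Support}

We first show that the audits remain accurate although the mixtures depend on the data, and
then that accurate audits force the loop to end at a good profile. The lemmas and theorems are
proved here, and the corollaries and propositions in the appendix. A \emph{round} is one pass
through the loop.

\subsection{Reusing an audit}

\begin{lemma}[Audits stay accurate]
\label{lem:audit}
With probability at least $1-2n^5e^{-\ell}$, in each of the first $n^2$ rounds every defender
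strategy satisfies $|y_i-(Dq)_i|\le\rho(q)$, and every attacker strategy satisfies the
symmetric inequality.
\end{lemma}

\begin{proof}
For the analysis, draw in advance a sequence of independent audits for each strategy, each
with a coordinate for every opposing strategy. The algorithm reveals and pays for only the
coordinates it needs. Draw the working rollouts and the solver's randomness in advance too.

Fix a strategy $i$, say the defender's, and $v\le n^2$. Consider a modified run on the same
randomness in which $i$ is never flagged while its $v$th audit is current. The modified run
never reads that audit, so its mixtures $q'_1,q'_2,\dots$ are independent of it. If the
modified run stops, repeat its last mixture.

Suppose that the real run reaches round $t$ with the $v$th audit of $i$ current. The two runs
agree until that audit is created. In each subsequent round before $t$, the real run selected
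a strategy other than $i$, because selecting $i$ would have discarded the audit. Removing the
flag of an unselected strategy does not change the selection. By induction the two runs are in
the same state at the start of round $t$, and the real mixture in that round is $q'_t$.

An inaccurate answer from this audit in round $t$ therefore implies the event in
Eq.~\eqref{eq:tail} for the independent mixture $q'_t$. A union bound over $n$ strategies,
$n^2$ values of $v$ and $n^2$ values of $t$ finishes the proof.
\end{proof}

The next lemma is deterministic. It holds for any weights $h\ge1$ and any radii
$\rho(\pi)\ge\zeta\|\pi\|_2$, however the answers $y_i$ are produced.

\begin{lemma}[Progress]
\label{lem:progress}
Suppose that every working entry has squared error at most $\zeta^2/h$ when it is created, and
that the inequalities of Lemma~\ref{lem:audit} hold. Then the algorithm stops within $n^2$
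rounds, after at most $2\sum 1/h$ corrections, where the sum is over the cells of the final
core. Its output satisfies $\eps\le\es+8\max\{\rho(p),\rho(q)\}$. Each admitted strategy is, in
the true game, a strictly better response to the opponent's current mixture than every core
strategy of the same player.
\end{lemma}

\begin{proof}
Let $\Phi$ be the sum of the squared errors of all working entries of both players. Creating a
cell adds at most $2\zeta^2/h$ to $\Phi$. Consider a correction of row $i$ in the first $n^2$
rounds. Let $x$ be row $i$ of $\Dhat-D$ on the core, and let $u=q/\|q\|_2$. If
$(\Dhat q)_i-y_i>2\rho(q)$, then $x\cdot q>\rho(q)$, so $x\cdot u>\zeta$ and
\[
\|x-\zeta u\|_2^2=\|x\|_2^2-2\zeta\,x\cdot u+\zeta^2<\|x\|_2^2-\zeta^2 .
\]
The other sign is symmetric. Since $\Phi\ge0$, there are at most
$2\sum1/h\le2n_Dn_A\le n^2/2$ corrections in these rounds. There are at most $n-2$ admissions,
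and $n^2/2+n-2<n^2$, so the algorithm stops within them.

Now take a round in which no core strategy is flagged, and put $M=\max_{i\in I}(\Dhat q)_i$.
Then
\begin{equation}
\label{eq:core}
|(\Dhat q)_i-(Dq)_i|\le3\rho(q)\qquad\text{for all }i\in I.
\end{equation}
Admissions occur only in such rounds. An admitted strategy $i$ has
$(Dq)_i\ge y_i-\rho(q)>M+3\rho(q)$, so by Eq.~\eqref{eq:core} it beats every core strategy. In
the last round nothing is flagged, and hence $(Dq)_i\le M+5\rho(q)$ for every $i$, inside or
outside the core. Finally, Eq.~\eqref{eq:core} and the solver's guarantee give
\[
p^\top Dq\ge p^\top\Dhat q-3\rho(q)\ge M-\es-3\rho(q).
\]
The defender's regret is thus at most $\es+8\rho(q)$. The attacker's is symmetric.
\end{proof}

\subsection{Finite-budget guarantee}

Let $S_D$ and $S_A$ be the final sizes of the core, and put
\[
S=\max\{S_D,S_A\},\qquad B^\ast=n_DS_A+n_AS_D-S_DS_A .
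\]
Thus $B^\ast$ counts the cells in a core row or column. It is the size of the
deviation-relevant set of~\cite{lfv}, with the core in place of the supports. The core may be
larger than the final supports, just as the coverage iteration of~\cite{lfv} pays for every
support it visits.

\begin{theorem}[Finite-budget guarantee]
\label{thm:main}
For every game, surrogate, initial core and solver, with probability at least $1-\delta$
Algorithm~\ref{alg:main} returns a profile $(\hat p,\hat q)$ with
\[
\eps\;\le\;\es+8\max_{\pi\in\{\hat p,\hat q\}}\rho(\pi).
\]
In particular, for $m\ge1$,
\[
\eps\;\le\;\es+16\,\sigma\sqrt{\frac{\log(3n^5/\delta)}{m}}\;
\max\bigl\{\|\hat p\|_2,\|\hat q\|_2\bigr\}.
\]
On the same event it uses at most
\[
2m\bigl(B^\ast+8S_DS_A\sqrt S\bigr)+\ell
\]
rollouts and $S_D+S_A+4S^{3/2}$ solver calls, and each admitted strategy is a strictly better
response, in the true game, than all core strategies of its player at the time of admission.
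\end{theorem}

\begin{proof}
Consider a working entry when it is created. If $mh\ge1$, it averages
$\lfloor mh\rfloor\ge mh/2$ fresh rollouts, a number fixed before they are drawn. Except with
probability $2e^{-\ell}$, its squared error is at most $4\sigma^2\ell/(mh)\le\zeta^2/h$. If
$mh<1$, then $m<1$ and the squared error is at most $\beta^2\le b^2/(mh)\le\zeta^2/h$. There
are at most $n^2/2$ entries. Together with Lemma~\ref{lem:audit}, this gives the hypotheses of
Lemma~\ref{lem:progress} except with probability $(2n^5+n^2)e^{-\ell}$. The claims on
exploitability and admissions follow.

Summing over the longer side of the core first,
\[
\sum\frac1h\le\min\{S_D,S_A\}\sum_{a=1}^{S}\frac1{\sqrt a}\le\frac{2S_DS_A}{\sqrt S}.
\]
There are therefore at most $4S_DS_A/\sqrt S\le4S^{3/2}$ corrections. Adding at most
$S_D+S_A-2$ admissions and the last round bounds the solver calls.

It remains to count rollouts. The audits held at the end have
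$n_DS_A+n_AS_D=B^\ast+S_DS_A$ coordinates. Those discarded at admissions have at most
$2S_DS_A$ in total, and each correction discards at most $S$. The number $N$ of audit
coordinates ever drawn is thus at most $B^\ast+7S_DS_A\sqrt S$. For $m\ge1$ they cost $mN$
rollouts. For $m<1$, let $C_t$ be the cost of the first $t$ coordinates drawn. Each increment
is Bernoulli with mean $m$ given the past, and $1+m(e-1)\le e^{2m}$, so $\exp(C_t-2mt)$ is a
nonnegative supermartingale. By Ville's inequality, $C_t\le2mt+\ell$ for all $t$ except with
probability $e^{-\ell}$. The working entries add at most $mS_DS_A\sqrt S$ rollouts, which gives
the stated total. The failure probability is at most $(2n^5+n^2+1)e^{-\ell}\le\delta$.
\end{proof}

The bound can be computed from the output, so it is also a certificate. Since
$B^\ast\ge S\min\{n_D,n_A\}$, the cost is $O(mB^\ast+\ell)$ whenever
$S\le\min\{n_D,n_A\}^{2/3}$. In that range the factor $\|\pi\|_2$ costs only a constant
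multiple of the budget that Eq.~\eqref{eq:old} needs to cover the same rows and columns. The
next corollary turns the bound into a budget for any core size.

\begin{corollary}[Budget for a target]
\label{cor:budget}
Let $n_D=n_A=k$, and fix $s\ge1$ and $0<\eta\le\sigma+\beta$. Take
$m=576(\sigma+\beta)^2\ell/(s\eta^2)$, rounded up if it exceeds one. On the event of
Theorem~\ref{thm:main}, if the returned mixtures have no weight above $1/s$, then
$\eps\le\es+\eta$ and the number of rollouts is
\[
O\Bigl(\frac Ss\,\bigl(k+S^{3/2}\bigr)\frac{(\sigma+\beta)^2\ell}{\eta^2}\Bigr).
\]
\end{corollary}

For constant $\sigma$ and $S=O(s)$, this replaces the factor $ks$ in the budget of~\cite{lfv}
by $k+s^{3/2}$. If also $S\le k^{2/3}$ and $s$ is much larger than $\ell/\eta^2$, then $m$ is
small and only an $O(m)$ fraction of the $B^\ast$ cells is simulated. With so little coverage
$\wsur$ is close to one, and Eq.~\eqref{eq:old} gives no better than about $2\beta$.

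The term $S^{3/2}$ pays for the working entries and the replaced audits. For mixtures that are
nearly uniform on the core, the mechanism of~\cite{gribelyuk} trades it for logarithms.

\begin{corollary}[Large cores]
\label{cor:large}
Suppose that observed payoffs lie in $[0,1]$, take $\sigma=1/2$, and let $m\ge1$. With
probability at least $1-\delta$, a variant of Algorithm~\ref{alg:main} uses
$mB^\ast\operatorname{polylog}(nm/\delta)$ rollouts and returns a profile with
$\eps\le\es+8\zeta\sqrt S\max\{\|\hat p\|_\infty,\|\hat q\|_\infty\}$.
\end{corollary}

\subsection{Estimated games with a unique equilibrium}

We now return to the estimator of~\cite{lfv}, with no audits or corrections. In this
subsection $(\Dhat,\Ahat)$ are full matrices. They hold averages of at least $m\ge1$ rollouts
on simulated cells and surrogate values elsewhere. We make two assumptions.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
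\item The simulated cells, their rollout counts and the surrogate are fixed before these
rollouts are drawn. They may come from an earlier adaptive run.
\item The noises in $\Dhat$ and $\Ahat$ are independent. Using separate rollouts for the two
players ensures this.
\end{enumerate}
Let $Z$ be the sampling noise in $\Dhat$, equal to zero on surrogate cells, and put
\[
\zeta_0=\sigma\sqrt{\frac{2\log(8n_Dn_A/\delta)}{m}} .
\]

\begin{lemma}[An accurate equilibrium for each row]
\label{lem:path}
Fix a defender strategy $i$. With probability at least $1-\delta/(4n_Dn_A)$, the estimated game
has an exact equilibrium $(p,q)$ with $|(Zq)_i|\le\zeta_0\|q\|_2$. The same holds for each
attacker strategy.
\end{lemma}

\begin{proof}
Condition on all noise except row $Z_i$ of $Z$. Row $i$ of $\Dhat$ is $d+Z_i$ for a fixed
vector $d$. Choose $R>\|d\|_\infty+\zeta_0$. For $u\in[-R,R]$, let $G_u$ be the estimated game
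with every entry in row $i$ of $\Dhat$ replaced by $u$, and with $\Ahat$ unchanged. These games
do not involve $Z_i$.

Browder's theorem~\cite{browder} says that if $X$ is a nonempty compact convex subset of
Euclidean space and $f:[-R,R]\times X\to X$ is continuous, then $\{(u,x):f(u,x)=x\}$ has a
connected component that meets both $u=-R$ and $u=R$. Apply it to Nash's map~\cite{nash}, which
is jointly continuous in the payoffs and the profile, and whose fixed points are the
equilibria. The set of $(u,p,q)$ for which $(p,q)$ is an equilibrium of $G_u$ is semialgebraic,
so its components are path-connected~\cite{bcr}. We obtain a continuous path $(u_t,p_t,q_t)$,
$t\in[0,1]$, in this set, with $u_0=-R$ and $u_1=R$. It is chosen without reference to $Z_i$.

Define
\[
g(t)=\frac{d\cdot q_t-u_t}{\|q_t\|_2},\qquad
\hat g(t)=g(t)+\frac{Z_i\cdot q_t}{\|q_t\|_2}.
\]
Since $\|q_t\|_2\le1$, we have $g(0)>\zeta_0$ and $g(1)<-\zeta_0$. Let $t_1$ be the first time
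at which $g=-\zeta_0$, and let $t_0$ be the last earlier time at which $g=\zeta_0$. Then
$|g|\le\zeta_0$ on $[t_0,t_1]$. Neither time depends on $Z_i$, so $\hat g-g$ is
$(\sigma/\sqrt m)$-sub-Gaussian at both. Hence $\hat g(t_0)\ge0\ge\hat g(t_1)$, except with
probability $2e^{-m\zeta_0^2/(2\sigma^2)}=\delta/(4n_Dn_A)$.

In that case $\hat g(t)=0$ for some $t\in[t_0,t_1]$, which means that $(\Dhat q_t)_i=u_t$.
Every defender strategy then earns the same against $q_t$ in the estimated game as in
$G_{u_t}$, and the attacker's matrix is the same in both games. So $(p_t,q_t)$ is an
equilibrium of the estimated game, and
$|Z_i\cdot q_t|=|g(t)|\,\|q_t\|_2\le\zeta_0\|q_t\|_2$. The event in the lemma is a closed
condition on the noise, so we may integrate over the conditioning without choosing the path
measurably. The attacker's case is symmetric.
\end{proof}

The noise is tested at only two points, however long the path is. Different rows may need
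different equilibria, so the resulting bound depends on how far apart the equilibria are. Let
$r(\hat q)$ be the largest value of $\|q-\hat q\|_1$ over exact equilibria $(p,q)$ of the
estimated game, and define $r(\hat p)$ in the same way. Both are determined by the data.

\begin{theorem}[The unmodified estimator]
\label{thm:unique}
Under (a) and (b), with probability at least $1-\delta$, every $\es$-equilibrium
$(\hat p,\hat q)$ of the estimated game satisfies
\[
\eps\;\le\;\es+2\max_{\pi\in\{\hat p,\hat q\}}
\Bigl[\zeta_0\min\bigl\{1,\ \|\pi\|_2+2r(\pi)\bigr\}+\beta\,\wsur(\pi)\Bigr].
\]
On this event, if the estimated game has a unique equilibrium, that equilibrium satisfies
$\eps\le2\max_\pi[\zeta_0\|\pi\|_2+\beta\,\wsur(\pi)]$.
\end{theorem}

\begin{proof}
Since $n\le2n_Dn_A$, the conclusion of Lemma~\ref{lem:path} holds for all strategies except
with probability $\delta/2$. By a union bound, all $2n_Dn_A$ noise entries are at most
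$\zeta_0$ in absolute value except with probability $\delta/2$. On both events, fix $i$ and
take $q$ from the lemma. Then $|(Z\hat q)_i|\le\zeta_0$, and also
\[
|(Z\hat q)_i|\le\zeta_0\|q\|_2+\zeta_0\|\hat q-q\|_1
\le\zeta_0\bigl(\|\hat q\|_2+2r(\hat q)\bigr).
\]
The surrogate cells add at most $\beta\,\wsur(\hat q)$ to $|((\Dhat-D)\hat q)_i|$. As in
\cite[Lemma~1]{lfv}, passing from $\Dhat$ to $D$ changes the best deviation payoff and the
payoff of $\hat p$ by at most $\max_i|((\Dhat-D)\hat q)_i|$ each. This bounds the defender's
regret, and the attacker's is symmetric.
\end{proof}

\subsection{Lower bounds}

Without further hypotheses, sample means gain nothing from a large support.

\begin{proposition}[Sample means can overfit]
\label{prop:plug}
Let $s\ge8$ and $m\ge1$ be integers with $\sigma\le2\sqrt m$. There is an $(s+1)\times2s$
constant-sum game for which, with $m$ rollouts in every cell, the following holds with
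probability at least $1-7/s$. Every equilibrium of the game of sample means has
$\|\hat p\|_2,\|\hat q\|_2\le1/\sqrt s$ and $\eps\ge\sigma/(4\sqrt m)$.
\end{proposition}

Our last result applies to every method. Let all noises be independent $N(0,\sigma^2)$. A
\emph{certifying procedure} with budget $T$ makes at most $T$ adaptive rollouts and returns a
profile and a number $\hat\eps$, such that $\Pr[\eps>\hat\eps]\le\delta$ in every $k\times k$
game with payoffs in $[0,1]$. For $2\le s\le k/2$, let $H_{k,s}$ be the game with
\[
D_{ij}=\begin{cases}
\frac12+\frac14\bigl(\mathbf 1[i=j]-\frac1s\bigr),&i,j\le s,\\[2pt]
\frac12,&\text{otherwise},
\end{cases}
\qquad A_{ji}=1-D_{ij}.
\]

\begin{proposition}[Optimality]
\label{prop:lower}
Let $k\ge32$ and $\delta\le1/16$. On $H_{k,s}$, every certifying procedure with budget $T$
has, with probability at least $1/4$,
\[
\hat\eps\ge\frac14\min\Bigl\{\frac12,\ \sigma\sqrt{\frac{k\log(1/\delta)}{8T}}\Bigr\}.
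\]
If $s\le k^{2/3}$ and $m$ is large enough, Algorithm~\ref{alg:main} with an exact solver and
initial core $I=J=\{1,\dots,s\}$ certifies $32\sigma\sqrt{\ell/(ms)}$ on this game from
$O(mks)$ rollouts, with probability at least $1-\delta$.
\end{proposition}

For $\delta\le1/k$ we have $\ell=O(\log(1/\delta))$, so the two bounds agree up to an absolute
constant.

\section{Conclusion}

Large supports need not make a simulated equilibrium expensive to certify. With one audit per
strategy, both sampling error and surrogate error average over the opponent's mixture, for
every general-sum game and every solver. The resulting rate is optimal for cores of up to
$k^{2/3}$ strategies. For larger cores we reach it up to logarithms when rollouts are bounded
and the mixtures are nearly uniform on the core, and otherwise our budget carries an extra
factor of at most $\sqrt S$. The gain disappears for pure equilibria, and we do not bound in
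advance how large the core becomes. The constants in Theorem~\ref{thm:main} are larger than
those in Eq.~\eqref{eq:old}, so for small pools Theorem~\ref{thm:unique} is the more useful
bound when it applies. We have not tested the estimator on a simulator.

\begin{thebibliography}{99}
\small

\bibitem{areyan} E.~Areyan Viqueira, C.~Cousins and A.~Greenwald. Improved algorithms for
learning equilibria in simulation-based games. \emph{AAMAS}, 2020.

\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}, Chapter~2.
Springer, 1998.

\bibitem{browder} F.~E. Browder. On continuity of fixed points under deformations of continuous
mappings. \emph{Summa Brasiliensis Mathematicae} 4, 1960. See also A.~Mas-Colell, A note on a
theorem of F.~Browder, \emph{Mathematical Programming} 6:229--233, 1974.

\bibitem{dudik} M.~Dud\'ik, J.~Langford and L.~Li. Doubly robust policy evaluation and
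learning. \emph{ICML}, 2011.

\bibitem{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold and A.~Roth.
Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.

\bibitem{goos} M.~G\"o\"os and A.~Rubinstein. Near-optimal communication lower bounds for
approximate Nash equilibria. \emph{FOCS}, 2018.

\bibitem{gribelyuk} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~P. Woodruff, H.~Yu and S.~Zhou.
Adaptive data analysis and adversarial robustness on insertion-deletion streams.
arXiv:2611.08699, 2026.

\bibitem{gk} M.~D. Grigoriadis and L.~G. Khachiyan. A sublinear-time randomized approximation
algorithm for matrix games. \emph{Operations Research Letters} 18, 1995.

\bibitem{gupta} A.~Gupta, A.~Roth and J.~Ullman. Iterative constructions and private data
release. \emph{TCC}, 2012.

\bibitem{hardt} M.~Hardt and G.~N. Rothblum. A multiplicative weights mechanism for
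privacy-preserving data analysis. \emph{FOCS}, 2010.

\bibitem{herings} P.~J.-J. Herings and R.~Peeters. Homotopy methods to compute equilibria in
game theory. \emph{Economic Theory} 42, 2010.

\bibitem{jiang} J.~Jiang and M.~Zhang. An LP-based approach for bilinear saddle point problem
with instance-dependent guarantee and noisy feedback. arXiv:2602.12513, 2026.

\bibitem{kaufmann} E.~Kaufmann, O.~Capp\'e and A.~Garivier. On the complexity of best-arm
identification in multi-armed bandit models. \emph{JMLR} 17, 2016.

\bibitem{lanctot} M.~Lanctot et al. A unified game-theoretic approach to multiagent
reinforcement learning. \emph{NeurIPS}, 2017.

\bibitem{lfv} M.~Lanier, D.~Farmer and Y.~Vorobeychik. Efficient Nash equilibrium computation
for cybersecurity games. arXiv:2609.19399, 2026.

\bibitem{lemke} C.~E. Lemke and J.~T. Howson. Equilibrium points of bimatrix games.
\emph{Journal of the SIAM} 12, 1964.

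\bibitem{lihuang} B.~Li and L.~Huang. When are we near Nash? Certifying solutions in
general-sum games. arXiv:2610.29300, 2026.

\bibitem{maiti} A.~Maiti, R.~Boczar, K.~Jamieson and L.~J. Ratliff. Query-efficient algorithm
to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236, 2023.

\bibitem{mcmahan} H.~B. McMahan, G.~J. Gordon and A.~Blum. Planning in the presence of cost
functions controlled by an adversary. \emph{ICML}, 2003.

\bibitem{mishra} B.~Mishra, C.~Cousins and A.~Greenwald. Regret pruning for learning equilibria
in simulation-based games. arXiv:2211.16670, 2022.

\bibitem{nakkiran} P.~Nakkiran and J.~B{\l}asiok. The generic holdout: preventing
false-discoveries in adaptive data science. arXiv:1809.05596, 2018.

\bibitem{nash} J.~Nash. Non-cooperative games. \emph{Annals of Mathematics} 54, 1951.

\bibitem{tuyls} K.~Tuyls et al. Bounds and dynamics for empirical game theoretic analysis.
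\emph{Autonomous Agents and Multi-Agent Systems} 34, 2020.

\bibitem{vdv} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press,
1998.

\bibitem{woodworth} B.~Woodworth, V.~Feldman, S.~Rosset and N.~Srebro. The everlasting
database: statistical validity at a fair price. \emph{NeurIPS}, 2018.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs}

\begin{proof}[Proof of Eq.~\eqref{eq:tail}]
For $m\ge1$ the error is $(\sigma\|q\|_2/\sqrt m)$-sub-Gaussian, and the bound follows at once.

For $m<1$, fix a cell and put $x=D_{ij}-F_{ij}$, so that $|x|\le\beta$. Its error is
$W=\chi(x+\xi)/m-x$, where $\chi$ is Bernoulli with mean $m$ and independent of the noise
$\xi$. Let $|\lambda|\le m/b$, and write $u=\lambda/m$ and $z=ux+u^2\sigma^2/2$. Then
$|z|\le|u|(\beta+\sigma/2)\le1$, so $e^z\le1+z+z^2$ and
\[
\log\mathbb Ee^{\lambda W}\le-\lambda x+m(e^z-1)
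\le mu^2\Bigl(\frac{\sigma^2}2+\bigl(\beta+\tfrac\sigma2\bigr)^2\Bigr)
\le\frac{\lambda^2b^2}{m}.
\]
The cells are independent. For $0<\lambda\le m/(b\|q\|_\infty)$, Markov's inequality therefore
shows that the $q$-weighted error exceeds $\ell/\lambda+\lambda b^2\|q\|_2^2/m$ in absolute
value with probability at most $2e^{-\ell}$. For
\[
\lambda=\min\Bigl\{\frac{\sqrt{\ell m}}{b\|q\|_2},\ \frac{m}{b\|q\|_\infty}\Bigr\},
\]
this threshold is at most $2b\|q\|_2\sqrt{\ell/m}+b\ell\|q\|_\infty/m=\rho(q)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
Put $x=\ell/(ms)$, so that $x\le\eta^2/(576(\sigma+\beta)^2)\le1$. Since
$\|\pi\|_2^2\le\|\pi\|_\infty\le1/s$, we have
$8\rho(\pi)\le8b(2\sqrt x+x)\le24(\sigma+\beta)\sqrt x\le\eta$. Rounding at most doubles $m$,
and $B^\ast+8S_DS_A\sqrt S\le2kS+8S^{5/2}$. The additive $\ell$ in the cost is absorbed because
$S\ge s$ and $\eta\le\sigma+\beta$.
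\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
We use Theorem~1.5 of~\cite{gribelyuk}. For $\alpha,\delta'\in(0,1)$, it gives a mechanism that
takes $\alpha^{-2}\sqrt{\log|\mathcal U|}\operatorname{polylog}(2Q/(\alpha\delta'))$ independent
samples from a distribution on a known finite set $\mathcal U$. With probability at least
$1-\delta'$, the mechanism estimates the means of all of $Q$ adaptively chosen functions
$\mathcal U\to[0,1]$ to within $\alpha$.

Set all weights $h$ to one, and replace the audits as follows. List $J$ in order of entry and
split it into consecutive blocks whose sizes are the powers of two in the binary expansion of
$|J|$, largest first. When a block $L$ first appears, start a fresh mechanism for it and each
defender strategy $i$, with $\alpha=1/(2\sqrt{m|L|})$, $Q=n^2$ and $\delta'=\delta/(2n^2)$. A
sample is a pair $(j,w)\in L\times\{0,1\}$, where $j$ is uniform and $w$ equals one with
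probability equal to the defender's payoff in a new rollout of $(i,j)$. In each round, ask the
mechanisms of the current blocks for the mean of $wq_j/\|q\|_\infty$. Multiply each answer by
$|L|\,\|q\|_\infty$ and add the results to form $y_i$. Treat the attacker symmetrically.

Every block is a dyadic interval of positions. So at most $2S_A$ blocks of $J$ ever appear, of
total size at most $S_A(1+\log_2S_A)$, and likewise for $I$. At most $4n_Dn_A\le n^2$
mechanisms are started, and each sees the rest of the run as an adaptive source of queries.
Except with probability $\delta/2$, all are accurate for the first $n^2$ rounds. Then
\[
|y_i-(Dq)_i|\le\frac{\|q\|_\infty}{2\sqrt m}\sum_L\sqrt{|L|}
\le2\sqrt{\frac{|J|}m}\,\|q\|_\infty\le\zeta\sqrt{|J|}\,\|q\|_\infty ,
\]
because the current block sizes are distinct powers of two, $\zeta=\sqrt{\ell/m}$ and
$\ell\ge4$. Run the algorithm with the right-hand side as $\rho(q)$. It is at least
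$\zeta\|q\|_2$. As in Theorem~\ref{thm:main}, all working entries start with squared error at
most $\zeta^2$, except with probability $n^2e^{-\ell}\le\delta/2$. Lemma~\ref{lem:progress} now
gives the exploitability bound. Each mechanism takes $m|L|\operatorname{polylog}(nm/\delta)$
rollouts. Summing over blocks and strategies, and using $n_DS_A+n_AS_D\le2B^\ast$, gives the
budget. The working entries add at most $mB^\ast$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
Put $\tau=\sigma/\sqrt m$ and $\gamma=\tau/4\le1/2$. The rows are $0,1,\dots,s$, and the
columns form $s$ pairs. Row $i\ge1$ pays the defender $1$ against either column of pair $i$ and
$0$ otherwise, without noise. Row $0$ pays $1/s+\gamma$ against every column, with
$N(0,\sigma^2)$ noise. In each rollout the attacker receives one minus the defender's payoff,
so the estimated game is constant-sum.

Let $q^\circ$ put mass $1/s$ on the column of each pair with the smaller estimate in row $0$.
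The minimum of two independent $N(0,\tau^2)$ variables has mean $-\tau/\sqrt\pi$ and variance
$(1-1/\pi)\tau^2$. By Chebyshev's inequality, $(\Dhat q^\circ)_0<1/s$ except with probability
\[
\frac{1-1/\pi}{s\,(1/\sqrt\pi-1/4)^2}\le\frac7s .
\]
On this event $q^\circ$ holds every row to at most $1/s$, while the uniform mixture on rows
$1,\dots,s$ guarantees $1/s$. So the estimated game has value $1/s$ and $q^\circ$ is optimal.
Every optimal $\hat p$ is a best response to $q^\circ$, so it avoids row $0$, and it must then
be uniform to guarantee $1/s$. Every optimal $\hat q$ gives each pair mass at most $1/s$, and
hence exactly $1/s$. Both norms are therefore at most $1/\sqrt s$. In the true game the
defender earns $1/s$ and gains $\gamma$ by moving to row $0$.
\end{proof}

If the attacker's payoffs in this game are instead observed without noise, assumptions (a) and
(b) hold, and the uniform mixture with $q^\circ$ is still an equilibrium of the estimated game.
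The term $r$ in Theorem~\ref{thm:unique} therefore cannot be dropped.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\gamma$ be the minimum in the statement, and suppose that $\Pr[\hat\eps<\gamma/4]>3/4$ on
$H_{k,s}$. Write $(p,q)$ for the output and $N_i$ for the number of rollouts in row $i$. Fewer
than $k/4$ rows have $\mathbb EN_i>4T/k$, and fewer than $8$ have $\Pr[p_i>1/2]>1/8$. Since
$k-s\ge k/2\ge k/4+8$, some row $i>s$ has neither property. Let $E$ be the event that
$p_i\le1/2$, that $\hat\eps<\gamma/4$, and that $(p,q)$ is an $\hat\eps$-equilibrium of
$H_{k,s}$. Then $\Pr[E]>3/4-1/8-1/16>1/2$.

Let $H'$ be obtained by adding $\gamma$ to row $i$ of $D$. On $E$ we have
$p^\top Dq\le1/2+\hat\eps$, because the attacker can earn $1/2$ with a column outside the first
$s$. In $H'$ the defender's payoff is thus at most $1/2+\hat\eps+\gamma/2$, while row $i$ earns
$1/2+\gamma$. The regret is at least $\gamma/2-\hat\eps>\hat\eps$. So $E$ has probability at
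most $\delta$ under $H'$.

By the chain rule, the Kullback--Leibler divergence between the laws of the run under
$H_{k,s}$ and $H'$ is $\mathbb EN_i\,\gamma^2/(2\sigma^2)\le\frac14\log(1/\delta)$. By data
processing, as in~\cite[Lemma~1]{kaufmann}, it is at least
$\Pr[E]\log(1/\delta)-\log2>\frac14\log(1/\delta)$, using $\delta\le1/16$. This contradiction
proves the lower bound.

For the upper bound, work on the event of Theorem~\ref{thm:main}. Against any mixture on the
initial core, an outside strategy earns $1/2$, which is the average payoff of its player's core
strategies. No strategy is admitted, so $S=s$ and the cost is $O(mks)$ for large $m$. The
output is an $8\zeta$-equilibrium of the $s\times s$ core game, whose only equilibrium is the
uniform profile. Since $\zeta\to0$ as $m\to\infty$, compactness gives
$\|\hat p\|_2,\|\hat q\|_2\le2/\sqrt s$ for large $m$. The certificate is then at most
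$32\sigma\sqrt{\ell/(ms)}$.
\end{proof}

\end{document}
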